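# Community Recovery in Random Hypergraphs: Reaching the Shannon Limit Efficiently with One Designed Measurement Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Lee and Suh showed that $n$ binary labels can be recovered from $O(n)$ noisy parities on uniformly random hyperedges once the hyperedge size $d$ has order $\log n$. No polynomial-time decoder is known for their model. We keep their hypergraph and their noise, and we vary the Boolean function that a hyperedge reports. The labels are uniformly random, the flip probability $\theta$ is fixed, and $d$ lies between $\Omega(\log n)$ and $(\log n)^{O(1)}$. We construct one function, applied to the labels of each hyperedge in increasing order of node index, that allows exact recovery in time $n^{1+o(1)}$ from
$$(1+\epsilon)\left(\frac{n}{1-H(\theta)}+\frac{n\log n}{d\,(\sqrt{1-\theta}-\sqrt\theta)^2}\right)$$
hyperedges. For $d=\omega(\log n)$ this approaches the Shannon limit, and the same function serves every $\theta$. We prove that the sum cannot be lowered, by any choice of functions, for local decoders. This class contains our algorithm and belief propagation with $o(\log n/\log\log n)$ iterations. We also prove that, for $\theta$ near $1/2$, local decoders cannot reach the Shannon limit with any symmetric function.

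## I. Introduction

Community recovery asks for the hidden group of each of $n$ data points, given noisy measurements of small subsets. In the hypergraph Censored Block Model of Ahn, Lee and Suh [1], [2], each $d$-subset is sampled with probability $p$. A sampled subset reports the parity of its labels, flipped with probability $\theta$. They proved that the expected number of samples $m=p\binom nd$ must be at least about the larger of
$$m_{\rm cap}=\frac{n}{1-H(\theta)},\qquad m_{\rm cov}=\frac{n\log n}{d\,(\sqrt{1-\theta}-\sqrt\theta)^2},$$
and that a constant multiple of this suffices. The first term is Shannon's bound. The second ensures that every node is measured often enough. In particular, $O(n)$ samples suffice when $d=\Omega(\log n)$.

That guarantee uses maximum likelihood decoding. The decoding problem is sparse learning parity with noise, which is believed to be hard [5]. Is the difficulty caused by random sampling, or only by the choice of parity? If any Boolean function may be measured, how many random hyperedges does an efficient decoder need?

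For uniformly random labels and $\Omega(\log n)\le d\le(\log n)^{O(1)}$, our findings are as follows.

- One function, which reads each hyperedge in increasing order of node index, allows exact recovery in time $n^{1+o(1)}$ with $m\simeq m_{\rm cap}+m_{\rm cov}$. For $d=\omega(\log n)$ this is optimal among all functions and all decoders.
- For local decoders, the **sum** $m_{\rm cap}+m_{\rm cov}$ is the exact limit, even if every $d$-subset has its own function.
- At high noise, a function that cannot see the order of the nodes keeps local decoders a constant factor away from $m_{\rm cap}$.

The remainder of this section gives the coding interpretation and reviews earlier work. Sec. II defines the model, Sec. III states the results, Sec. IV proves them, and Sec. V concludes.

### A. Connection with channel coding

As observed in [1], the noiseless measurements form a codeword, which is sent over a binary symmetric channel. That paper asks how close this code comes to capacity.

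Here every code bit is the same Boolean function of a uniformly random set of message bits. The code is therefore rateless, and its graph involves no design. For polylogarithmic $d=\omega(\log n)$, we obtain such a code that comes within any prescribed fraction of capacity on every binary symmetric channel. Its block error probability vanishes, and it is decoded in almost linear time.

### B. Related Work

For $d=2$ the threshold is known and is attained efficiently [3], [4]. Kim and Chung [9] give an efficient algorithm for parities of mixed bounded sizes, with order $n\log n$ samples. For parities of polylogarithmic size and $m=O(n)$, the recent decoder of [6] takes time $2^{O(n\log\log n/\sqrt{\log n})}$.

The model with a general function appears in [2]. Without noise it is essentially Goldreich's function [7]. Bogdanov and Qiao [8] invert that function from a large constant times $n$ outputs when the predicate correlates with one or two inputs. Roozbehani and Polyanskiy [10] study majority measurements for partial recovery. We know of no earlier function that allows efficient recovery at the Shannon limit from noisy measurements on a uniformly random hypergraph.

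Much more is known when the graph can be designed. LT codes achieve capacity on erasure channels [11], and their behavior under noise is studied in [12]. Spatial coupling treats general symmetric channels [13], [14]. Uncoupled irregular LDPC ensembles were recently shown to achieve capacity as well [15]. Lemma 2 below is a generator-matrix counterpart of that last result, and we claim no priority for the phenomenon.

We borrow several other ideas.

- Our function is a parity selected by an address, in the style of Maiorana–McFarland functions.
- The last decoding step is leave-one-out refinement, as in [18].
- Lemma 5 extends the converse of [1].
- Lemma 6 is a nonlinear version of the area and potential arguments of [14], [16].
- The limiting curve in Sec. IV-C is familiar from Raptor codes at low signal-to-noise ratio [17].

### C. Notations

The function $\log$ is the natural logarithm. Entropy and information are in bits, and $H(\theta)$ is the binary entropy. We put
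$$\rho=1-2\theta,\qquad C=1-H(\theta),\qquad D=(\sqrt{1-\theta}-\sqrt\theta)^2,\qquad \Delta=md/n.$$
Thus $\Delta$ is the mean degree. The letter $c$ denotes positive constants that do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to one.

For $f:\{\pm1\}^d\to\{\pm1\}$ we write $f=\sum_A\hat f(A)\prod_{k\in A}x_k$. A coordinate is *pivotal* at $x$ if flipping it changes $f(x)$. For uniform $x$, coordinate $k$ is pivotal with probability $\mathrm{Inf}_k(f)=\sum_{A\ni k}\hat f(A)^2$; see [19].

## II. Problem Formulation

### A. Sampling Model

The label vector $\mathbf X$ is uniform on $\{\pm1\}^n$. A *measurement rule* assigns a function $f_E:\{\pm1\}^E\to\{\pm1\}$ to every $d$-subset $E\subset[n]$, before sampling. Each $E$ is sampled independently with probability $p$. A sampled hyperedge reveals
$$Y_E=f_E(\mathbf X_E)\,Z_E,$$
where the signs $Z_E$ are independent and equal $-1$ with probability $\theta$.

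The *ordered rule* of a single function $f$ is
$$f_E(\mathbf X_E)=f(X_{i_1},\dots,X_{i_d}),\qquad E=\{i_1<\dots<i_d\}.$$
The *anonymous rule* of $f$ instead lists each hyperedge in an independent uniformly random order, which the decoder is told. The two rules coincide for symmetric $f$. Parity gives the measurements of [1].

**Standing assumptions.** The noise level $\theta\in(0,1/2)$ is fixed, $m=O(n)$, $d=\Omega(\log n)$, and $d\le(\log n)^{O(1)}$.

### B. Our Goals

A decoder knows the rule, the hypergraph and $\theta$. Its error probability is $P_e=\Pr[\hat{\mathbf X}\ne\mathbf X]$. This is an average over the labels, whereas [1] takes the worst case.

Two nodes are adjacent if a sampled hyperedge contains both.

**Definition 1.** A decoder has *radius* $t$ if each $\hat X_i$ depends only on the hypergraph, on internal randomness, and on those $Y_E$ for which $E$ contains a node at distance less than $t$ from $i$. It is *local* if $t=o(\log n/\log\log n)$.

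The definition places no limit on computation. We seek the least $m$ at which some rule allows $P_e\to0$.

## III. Main Results

All statements are under the standing assumptions.

**Theorem 1 (Achievability).** *Fix $\epsilon,\beta\in(0,1)$. There are functions $f_d:\{\pm1\}^d\to\{\pm1\}$, depending only on $d,\epsilon,\beta$, with the following property. For every $\theta$, if*
$$m\ge(1+\epsilon)\max\left\{\frac{m_{\rm cap}}{1-\beta},\ \frac{m_{\rm cov}}{\beta}\right\},$$
*then the ordered rule of $f_d$ has a decoder with $P_e\to0$. The decoder has radius $O(\log\log d)$ and runs in time $n^{1+o(1)}$.*

**Theorem 2 (Converse).** *Fix $\epsilon>0$ and take any measurement rule.*

1. *If $m\le(1-\epsilon)\max\{m_{\rm cap},m_{\rm cov}\}$, every decoder has $\liminf P_e>0$.*
2. *If $m\le(1-\epsilon)(m_{\rm cap}+m_{\rm cov})$, every local decoder has $\liminf P_e>0$.*

In Theorem 1, choose $\beta$ from a fine finite grid in $(0,1)$, close to $m_{\rm cov}/(m_{\rm cap}+m_{\rm cov})$. This gives a sharp threshold.

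**Corollary 1.** *Optimized over all measurement rules, the sample complexity of exact recovery by local decoders is $(1+o(1))(m_{\rm cap}+m_{\rm cov})$. Ordered rules of a single function attain it.*

The terms add because a measurement cannot serve both purposes. Consider a stage at which a small constant fraction of the labels is still unknown. To measure those nodes often enough, about $m_{\rm cov}$ measurements must involve them. These measurements have not helped up to that stage. The others must therefore have supplied almost $n$ bits.

When $d=\omega(\log n)$ we have $m_{\rm cov}=o(n)$, so $\beta$ can be a small constant.

**Corollary 2.** *Let $d=\omega(\log n)$ and $\epsilon>0$. One sequence of functions $f_d$, with the ordered rule, allows exact recovery in time $n^{1+o(1)}$ for every $\theta$ whenever $m\ge(1+\epsilon)n/(1-H(\theta))$. No rule and no decoder succeed with $1-\epsilon$ in place of $1+\epsilon$.*

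The last theorem shows that the order of the nodes cannot be dispensed with in general.

**Theorem 3.** *There are absolute constants $\theta_0<1/2$ and $\eta_0>0$ such that the following holds for $\theta\in(\theta_0,1/2)$. Under the anonymous rule of any functions $f_d$, if $m\le(1+\eta_0)m_{\rm cap}$, then every local decoder mislabels at least $\eta_0n$ nodes in expectation for all large $n$.*

## IV. Proofs of the Main Theorems

We replace the Bernoulli($p$) multiplicity of each $d$-subset by a Poisson($p$) multiplicity. This changes the law by at most $mp=o(1)$ in total variation. Since $d=\Omega(\log n)$, all degrees are $O(d)$ w.h.p.

For any rule, let
$$\lambda_i(\mathbf X)=p\sum_{E\ni i}\mathbf 1\{i\text{ is pivotal for }f_E\text{ at }\mathbf X_E\},\qquad \lambda_i=\mathbb E\,\lambda_i(\mathbf X).$$
One label changes $\lambda_i(\mathbf X)$ by $O(d^2/n)$. By McDiarmid's inequality,
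$$\max_i|\lambda_i(\mathbf X)-\lambda_i|\le1\quad\text{w.h.p.}\tag{1}$$

We use some standard facts about an observation $S$ of a uniform sign $X$. Put $\mu=\mathbb E[X\mid S]$. Let $u(S)=1-\mathbb E\mu^2$ be the mean square error, $B(S)=\mathbb E\sqrt{1-\mu^2}$ the Bhattacharyya parameter, and $\mathrm{err}(S)=\mathbb E(1-|\mu|)/2$ the least error probability. Pointwise comparison and Jensen's inequality give
$$u/4\le\mathrm{err}\le B,\qquad H(X\mid S)\le B\le\sqrt u,\qquad \tfrac12I(X;S)\le1-B\le\mathbb E\mu^2.\tag{2}$$

Suppose $S_w$ consists of Poisson($w$) copies of an observation $M$, independent given $X$. Then
$$B(S_w)=e^{-w(1-B(M))},\qquad \frac{\partial}{\partial w}I(X;S_w)=I(X;M\mid S_w),\tag{3}$$
where the last $M$ is a further copy. The derivative is nonincreasing in $w$.

Finally, $1-H(\frac{1-x}2)$ is a power series in $x^2$ with nonnegative coefficients and no constant term. Hence
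$$C\le\rho^2,\qquad 1-H\!\left(\tfrac{1-\rho x}2\right)\le Cx^2\quad(|x|\le1).\tag{4}$$

### A. Achievability

The first few labels of a hyperedge will act as an address, which selects the parity to be reported. Addresses almost always come from $o(n)$ nodes of small index, and these nodes are decoded first. Once the addresses are known, the data behave like a designed code.

#### 1) The function

Put $\eta=\epsilon/8$. Choose an integer $K$ such that $k_j=4^jK$ satisfies
$$\exp(-\eta K2^j/9)\le\frac1{16k_{j+1}}\qquad\text{for all }j\ge1.\tag{5}$$
For an integer $R$, write $\Lambda=R/\log R$ and $\sigma=\sum_{r\le R}1/r$. Choose $R$ so large that
$$(1+\epsilon/2)\frac{\log\Lambda}{\sigma}\ge1+\epsilon/4,\qquad R^{-\epsilon/8}<\frac1{8k_1}.\tag{6}$$
Let $g=\lceil\log^6d\rceil$, and let $J$ be the least integer with $2^J\ge\log^2d$. Then $k_J=O(\log^4d)$ and $2^g=n^{o(1)}$. We take $d$ large.

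A *mark* consists of a tag and a set $A\subset[d]$ of positions. Let $\pi$ be the following law on marks.

| Tag | Probability | Set $A$ |
|---|---|---|
| seed | $(1-\beta)\eta$ | one uniform position in $[4g]$ |
| bulk | $(1-\beta)(1-2\eta)$ | described below |
| repair $j$, for $1\le j\le J$ | $(1-\beta)\eta2^{-j}$ | a uniform $k_j$-subset of $\{g+1,\dots,d\}$ |
| full | the rest, which is at least $\beta$ | $[d]$ |

For a bulk mark, choose $r\in[R]$ with probability $1/(r\sigma)$. Then draw $r$ positions from $\{g+1,\dots,d\}$ independently, giving position $k$ the weight $\Lambda^{k/d}$, and condition on their being distinct.

A *table* assigns a mark, with set $A(\omega)$, to each address $\omega\in\{\pm1\}^g$. It defines
$$f(x)=\prod_{k\in A(x_1,\dots,x_g)}x_k .$$

**Lemma 1.** *There is a table with the following properties.*

1. *The mark of a uniform address has law within $2^{-g/4}$ of $\pi$ in total variation.*
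2. *$|\hat f(\emptyset)|\le2^{-g/4}$, and $\hat f(\{k\})\ge c/g$ for all $k\le4g$.*
3. *$\mathrm{Inf}_k(f)\ge\beta-2^{-g/4}$ for all $k\in[d]$.*

*Proof.* Draw the entries independently from $\pi$. The support of $\pi$ has size $e^{O(\log^5d)}$. The expected distance in part 1 is therefore at most $(|\mathrm{supp}\,\pi|\,2^{-g})^{1/2}=2^{-g/2+o(g)}$. By Markov's inequality, part 1 holds w.h.p.

Write $\pi(A)$ for the probability of the set $A$. For each $x$ we have $\mathbb Ef(x)=\sum_A\pi(A)\prod_{k\in A}x_k$. Hence $\mathbb E\hat f(A)=\pi(A)$.

For $k>g$, the full marks give $\mathbb E\,\mathrm{Inf}_k(f)\ge\beta$. For $k\le g$, flipping $x_k$ selects an independent entry. By Parseval's identity,
$$1-2\,\mathbb E\,\mathrm{Inf}_k(f)=\sum_{A\not\ni k}\pi(A)^2-\sum_{A\ni k}\pi(A)^2\le(1-\beta)^2-\beta^2=1-2\beta .$$

Each of these coefficients and influences is an average of at least $2^{g-1}$ independent bounded terms. Hoeffding's inequality and a union bound give parts 2 and 3 w.h.p. ∎

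Fix such a table and put $f_d=f$.

#### 2) An ideal experiment

Call the nodes $i\le n_0=\lfloor2gn/d\rfloor$ *seeds*. In the ideal experiment the decoder is given the seed labels, and every hyperedge receives an independent mark from $\pi$.

For each bulk or repair mark, the decoder receives an *entry*. It consists of the tag, the selected nodes $\{i_k:k\in A\}$, and their noisy parity. Given $\mathbf X$, the entries of different tags form independent Poisson processes.

**Lemma 2.** *There is a constant $t_0$ such that $t_0$ iterations of belief propagation on bulk entries mislabel at most $n/(8k_1)$ nodes w.h.p.*

*Proof.* The mean number of bulk entries is at least $\alpha n$, where $\alpha=(1+\epsilon/2)/C$. Discard entries at random so that the mean equals $\alpha n$.

*Reduction to independent nodes.* Fix $r\le R$ distinct nodes, each of index at least $n/\sqrt d$. They all lie in a uniform hyperedge with probability $(1+o(1))(d/n)^r$. Given this, w.h.p. the rank of each such node $i$ exceeds $g$ and equals $(i/n+o(1))d$. These estimates are uniform in the nodes. The selected tuple is therefore within $o(1)$ in total variation of $r$ independent nodes drawn with weights $\Lambda^{i/n}$.

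The two models can thus be coupled to differ in $o(n)$ entries w.h.p. In the model with independent nodes, neighborhoods of fixed depth have sizes with bounded second moments. By the Cauchy–Schwarz inequality, the differences affect $o(n)$ outputs. It suffices to treat that model.

*The limiting tree.* A node with $i/n=x$ has asymptotically Poisson degree, with mean
$$w(x)=\frac{\alpha R\log\Lambda}{\sigma(\Lambda-1)}\,\Lambda^x .$$
Put $w_0=w(0)$, $w_1=w(1)$ and $\kappa=(w_1-w_0)/R$. By (6),
$$\kappa C\ge1+\epsilon/4,\qquad w_0=\frac{\kappa R}{\Lambda-1}\ge\kappa\log R.\tag{7}$$

The neighborhood of a random node converges to a branching process. An entry reached from a node has a size-biased size, which is uniform on $[R]$. A node reached from an entry has its $x$ drawn with density proportional to $w(x)$. Its mean number of child entries is therefore uniform on $[w_0,w_1]$.

Let $S$ be everything observed in the infinite subtree of a non-root node with label $X$. Let $M$ be everything observed through one further child entry. Average (3) over $w\in[w_0,w_1]$ to get
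$$I(X;M\mid S)=\frac{I(X;S_{w_1})-I(X;S_{w_0})}{w_1-w_0}\le\frac1{\kappa R}.\tag{8}$$

We compute the same quantity in a second way. Let $(X_l,S_l)$ be independent copies of $(X,S)$, let $Z$ be a noise sign, and put
$$h_r=H(ZX_1\cdots X_r\mid S_1,\dots,S_r),\qquad h_0=H(\theta).$$
Given that the further entry has size $r$, the conditional information in (8) equals $h_r-h_{r-1}\ge0$. The average over $r$ telescopes:
$$I(X;M\mid S)=\frac{h_R-H(\theta)}R .$$
Together with (8), this gives $1-h_R\ge C-1/\kappa$. Consequently
$$I(X;M)=\frac1R\sum_{r=1}^R(1-h_{r-1})\ge C-\frac1\kappa .$$

By (2), (3) and (7), the error probability at the root is at most
$$\exp\!\big(-w_0I(X;M)/2\big)\le R^{-\epsilon/8}<\frac1{8k_1}.$$
By martingale convergence, the error probability is still below $1/(8k_1)$ at some finite depth $t_0$. Belief propagation computes the posterior on a tree. The neighborhoods of two random nodes are asymptotically independent, so Chebyshev's inequality completes the proof. ∎

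Now set the seeds to their given labels and run rounds $j=1,\dots,J$. In round $j$, each repair-$j$ entry that selects a non-seed $i$ casts a vote for $X_i$. The vote is its observed sign times the current estimates of its other nodes. All non-seeds then adopt their majority votes simultaneously.

**Lemma 3.** *After round $J$, w.h.p. only $o(n/d)$ nodes are wrong.*

*Proof.* Condition on $\mathbf X$ and on all earlier stages. Suppose at most $n/(8k_j)$ nodes are wrong before round $j$.

By (4), the mean number of repair-$j$ entries satisfies $m_j\ge\eta2^{-j}n/\rho^2$. An entry selects a given non-seed with probability $(1+o(1))k_j/n$. It selects a given pair with probability at most $(1+o(1))k_j^2/n^2$.

A non-seed $i$ thus receives a Poisson number of independent votes, with mean at least $(1-o(1))\eta K2^j/\rho^2$. A vote involves another wrong node with probability at most $1/4$. Its correlation with $X_i$ is therefore at least $\rho/2$.

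For Poisson($w$) votes of correlation at least $\rho/2$, the Chernoff bound on the error is $\exp(-w(1-\sqrt{1-\rho^2/4}))\le e^{-w\rho^2/8}$. So $i$ is wrong with probability at most $\exp(-\eta K2^j/9)$.

Adding one entry changes the number of errors by at most $k_j$. By the Poisson Poincaré inequality, that number has variance at most $m_jk_j^2=n^{1+o(1)}$. Except with probability $n^{-1/3+o(1)}$, it is at most
$$n\exp(-\eta K2^j/9)+n^{2/3}.$$
By (5), this is at most $n/(8k_{j+1})$, so the induction continues. For $j=J$ the bound is $o(n/d)$. ∎

#### 3) Reading the addresses

Return to the actual observations. Estimate a seed $i$ by the sign of $\sum Y_E$, summed over the hyperedges in which $i$ has rank at most $4g$.

If the first $g$ nodes of a hyperedge are seeds, look up its mark using these estimates. Ignore all other hyperedges for now. Run the ideal decoder on the resulting entries, with the estimated seed labels.

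**Lemma 4.** *W.h.p. this procedure mislabels $o(n/d)$ nodes.*

*Proof.* *Seed estimates.* Given that a hyperedge contains the seed $i$, the rank of $i$ is at most $4g$ with probability at least $1/2$, by Markov's inequality. So the number of votes for $i$ is Poisson with mean at least $d/2$.

Except with probability $n^{-1+o(1)}$, the hyperedges through $i$ meet only in $i$. Given such hyperedges and $X_i$, the variables $X_iY_E$ are independent. If $i$ has rank $k\le4g$ in $E$, the mean of $X_iY_E$ is
$$\rho\big(X_i\hat f(\emptyset)+\hat f(\{k\})\big)\ge c/g .$$
Hence $i$ is wrong with probability at most $e^{-cd/g^2}+n^{-1+o(1)}\le e^{-cg}$.

A hyperedge contains fewer than $g$ seeds with probability at most $e^{-cg}$. Degrees are $O(d)$, and $\log d=o(g)$. So w.h.p. at most $ne^{-cg}$ seeds are wrong, and at most $ne^{-cg}$ hyperedges are ignored or misread.

*True marks.* For $s\ge\sqrt n$, let $P_s(\omega)$ be the fraction of $g$-subsets of $[s]$ whose labels, in increasing order, spell $\omega$. Its mean is $2^{-g}$, and one label changes it by at most $g/s$. By McDiarmid's inequality, w.h.p.
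$$|P_s(\omega)-2^{-g}|\le n^{-1/8}\qquad\text{for all }s\ge\sqrt n\text{ and all }\omega .$$

Fix such an $\mathbf X$. Given the tail $(i_{g+1},\dots,i_d)$ of a hyperedge, its first $g$ nodes form a uniform subset of $[i_{g+1}-1]$. Also $i_{g+1}-1\ge\sqrt n$ except with probability $O(d/\sqrt n)$. By Lemma 1, the joint law of the true mark and the tail is within $e^{-cg}$ of its law in the ideal experiment. Bulk and repair marks select only tail nodes.

*Comparison.* We can therefore couple the experiments so that, w.h.p., the two inputs of the ideal decoder differ in at most $ne^{-cg}$ entries and seed labels. A difference affects an output only through a path of at most $t_0+J$ common entries. Common entries lie inside actual hyperedges. The number of affected outputs is thus at most
$$ne^{-cg}\,d^{O(t_0+J)}=o(n/d).$$
Lemma 3 completes the proof. ∎

#### 4) Exact recovery

For each $i$, let $\hat{\mathbf X}^{(i)}$ be the output of the above procedure after all hyperedges through $i$ are deleted. The procedure has radius $O(J)$. When degrees are $O(d)$, the deletion changes at most $d^{O(J)}=n^{o(1)}$ outputs. So there is a deterministic sequence $\zeta_n\to0$ such that, w.h.p., every $\hat{\mathbf X}^{(i)}$ has at most $\zeta_nn/d$ errors.

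For a sampled $E\ni i$, let $f_E^\pm$ be the value of $f_E$ at $\hat{\mathbf X}^{(i)}$ with coordinate $i$ set to $\pm1$. The final estimate is
$$\hat X_i=\operatorname{sign}\sum_{E\ni i}V_E,\qquad V_E=Y_E\,\frac{f_E^+-f_E^-}2 .$$

Condition on $\mathbf X$ and on the data not involving $i$. Assume that (1) holds and that $\hat{\mathbf X}^{(i)}$ has at most $\zeta_nn/d$ errors. The hyperedges through $i$ still form a Poisson process. Those containing another wrong node have mean number $\nu\le\zeta_n\Delta$. For all the others, $X_iV_E$ equals $Z_E$ if $i$ is pivotal, and equals $0$ otherwise.

Apply the Chernoff bound with $e^s=\sqrt{(1-\theta)/\theta}$:
$$\Pr\Big[X_i\sum_EV_E\le0\Big]\le\exp\big(-(\lambda_i(\mathbf X)-\nu)D+\nu e^s\big).$$
Lemma 1 and (1) give $\lambda_i(\mathbf X)\ge(\beta-o(1))\Delta$. The hypothesis gives $\beta\Delta D\ge(1+\epsilon)\log n$. The bound is therefore at most $n^{-1-\epsilon+o(1)}$, and a union bound yields $P_e\to0$.

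The decoder has radius $O(J)=O(\log\log d)$. It may stop if some degree exceeds a large constant times $d$. Otherwise each output is computed in time $n^{o(1)}$, from a neighborhood and a table of size $n^{o(1)}$. This proves Theorem 1. ∎

### B. Converse

Suppose that $P_e\to0$ along a subsequence, and restrict to it.

#### 1) Almost every node must be influential

**Lemma 5.** *For each fixed $\gamma\in(0,1)$, all but $o(n)$ nodes satisfy $\lambda_i\ge(1-\gamma)\log n/D$.*

*Proof.* Otherwise, for infinitely many $n$, there is a set $Q$ of $\lceil n^{1-\gamma/2}\rceil$ nodes that violate the inequality. Reveal the hyperedges that meet $Q$ at least twice, and remove their nodes from $Q$. The expected fraction removed is at most $\Delta d|Q|/n=o(1)$.

Condition also on an $\mathbf X$ satisfying (1). For a remaining node $i$, count the hyperedges in which $i$ is pivotal, separately for $Z_E=1$ and $Z_E=-1$. The counts are independent Poisson variables with means $(1-\theta)\lambda$ and $\theta\lambda$, for some $\lambda\le\lambda_i+1$. They are also independent across the remaining nodes.

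By Stirling's formula, both counts equal $\lfloor\lambda\sqrt{\theta(1-\theta)}\rfloor$ with probability at least
$$\frac{c\,e^{-\lambda D}}{1+\lambda}\ge n^{-1+\gamma-o(1)}.$$
So w.h.p. the counts are equal at some node. Flipping that node leaves the likelihood unchanged. A vector tied with another has posterior probability at most $1/2$. Hence $P_e\ge1/2-o(1)$, a contradiction. ∎

Since $\lambda_i\le md/n$, Lemma 5 gives $m\ge(1-o(1))m_{\rm cov}$. Fano's inequality gives $mC\ge(1-o(1))n$. This proves part 1 of Theorem 2. From now on the decoder is local.

#### 2) The tree observations

For each node $i$ we define observations $M_i^t$ and $S_i^t$ of a uniform label $X$.

- $M_i^{-1}$ is a uniform $d$-subset $E\ni i$. It carries no information about $X$.
- For $t\ge0$, $S_i^t$ consists of Poisson($\Delta$) copies of $M_i^{t-1}$, independent given $X$.
- For $t\ge0$, $M_i^t=(E,Y_E,(S_j^t)_{j\in E\setminus i})$. Here $i$ has label $X$, the other nodes of $E$ receive fresh uniform labels, and each $S_j^t$ is generated independently from the label of $j$.

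Truncation makes each observation a function of the corresponding deeper one. Put $u_i^t=u(S_i^t)$ and $\bar u_t=\frac1n\sum_iu_i^t$. Then $\bar u_0=1$.

Let $t$ be the radius of the decoder. The exploration of the neighborhood of $i$ can be coupled with this branching process until some node is drawn twice. The expected number of draws is at most $(1+\Delta d)^{t+1}=n^{o(1)}$, so a repetition has probability $o(1)$. The hypergraph itself is independent of the labels and the noise. By (2), uniformly in $i$,
$$\Pr[\hat X_i\ne X_i]\ge u_i^t/4-o(1).\tag{9}$$
In particular, $\bar u_t\to0$ at the decoder's radius.

Draw a uniform $d$-subset $E$, and then draw $A\subset E$ with probability $\hat f_E(A)^2$. Independently, let $U_t$ contain each node $i$ independently with probability $u_i^t$. One can think of $U_t$ as the set of nodes still unknown at depth $t$. Note that $\lambda_i=m\Pr[i\in A]$.

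**Lemma 6.** *For every $T\ge1$,*
$$m\Pr[A\cap U_T=\emptyset]\ge m_{\rm cap}\big(1-2\bar u_T^{1/4}\big).$$

*Proof.* Write $S_E^t=(S_j^t)_{j\in E}$, and define
$$\Psi_t=p\sum_EI(Y_E;S_E^t),\qquad G_i(s,t)=\Delta\,I(X;M_i^s\mid S_i^t).$$
In both definitions the observations are independent given the labels. We have $\Psi_0=0$ and $G_i(-1,0)=0$.

*Growth at hyperedges.* Given $S_E^t$, the observations $S_i^{t+1}$ for $i\in E$ are independent. Hence
$$I(Y_E;S_E^{t+1}\mid S_E^t)\ge\sum_{i\in E}I(Y_E;S_i^{t+1}\mid S_E^t).$$
For fixed $E$, the $i$th summand equals
$$I(M_i^t;S_i^{t+1}\mid S_i^t)=I(X;M_i^t\mid S_i^t)-I(X;M_i^t\mid S_i^{t+1}).$$
Summing over $E$ gives
$$\Psi_{t+1}-\Psi_t\ge\sum_i\big[G_i(t,t)-G_i(t,t+1)\big].\tag{10}$$

*Growth at nodes.* Given $X$ and $S_i^t$, the copies of $M_i^t$ that form $S_i^{t+1}$ are independent. Their joint conditional information about $X$ is at most the sum of their individual conditional informations. For Poisson $N$ with mean $\Delta$ and any bounded $F$, we have $\mathbb E[NF(N-1)]=\Delta\,\mathbb EF(N)$. Therefore
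$$I(X;S_i^{t+1})-I(X;S_i^t)\le\Delta\,I(X;M_i^t\mid M_i^{t-1},S_i^t)=G_i(t,t)-G_i(t-1,t).\tag{11}$$
In the middle term, $M_i^t$ is a further copy and $M_i^{t-1}$ is its truncation.

Sum (10) and (11) over $0\le t<T$ and compare:
$$\Psi_T\ge\sum_i\big[I(X;S_i^T)-G_i(T-1,T)\big].\tag{12}$$

*The boundary term.* Let $v(x)$ be the information about $X$ in Poisson($x\Delta$) copies of $M_i^{T-1}$. By (3), $v$ is concave, and the $i$th summand in (12) equals $v(1)-v'(1)$. By concavity, (2) and (3),
$$v(1)-v'(1)\ge2v(\tfrac12)-v(1)\ge1-2\sqrt{B(S_i^T)}\ge1-2(u_i^T)^{1/4}.$$
Jensen's inequality gives $\Psi_T\ge n(1-2\bar u_T^{1/4})$.

*An upper bound.* Put $F=\mathbb E[f_E(\mathbf X_E)\mid S_E^T]$. The posterior means of the labels are independent and centered, with second moments $1-u_i^T$. By (4),
$$I(Y_E;S_E^T)\le1-H(Y_E\mid S_E^T)\le C\,\mathbb EF^2=C\sum_A\hat f_E(A)^2\prod_{i\in A}(1-u_i^T).$$
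Thus $\Psi_T\le Cm\Pr[A\cap U_T=\emptyset]$. Combining the two bounds proves the lemma. ∎

The next lemma shows that the error cannot drop from a constant to $o(1)$ in one step.

**Lemma 7.** *With $L=2\rho^2/(1-\rho^2)$, we have $\bar u_{t+1}\ge\bar u_t\exp\big(-Lm/(n\bar u_t)\big)$.*

*Proof.* Write $\mathbb E[f_E(\mathbf X_E)\mid X,E,S^t_{E\setminus i}]=F_0+XF_1$, where $X$ is the label of $i$. Bayes' rule gives
$$\mu:=\mathbb E[X\mid M_i^t]=\frac{\rho Y_EF_1}{1+\rho Y_EF_0},\qquad \mathbb E\mu^2=\mathbb E\,\frac{\rho^2F_1^2}{1-\rho^2F_0^2}.\tag{13}$$
The Fourier expansion gives
$$s_i:=\Delta\,\mathbb EF_1^2=m\Pr\big[i\in A,\ (A\setminus i)\cap U_t=\emptyset\big].$$
Hence $\sum_iu_i^ts_i=m\Pr[|A\cap U_t|=1]\le m$.

By (2), (3) and (13), $u_i^{t+1}\ge B(S_i^{t+1})^2\ge e^{-Ls_i}\ge u_i^te^{-Ls_i}$. Apply Jensen's inequality with weights $u_i^t/(n\bar u_t)$. ∎

#### 3) Adding the two costs

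Fix small $\delta,\gamma>0$. Let $T$ be the first depth with $\bar u_T\le\delta$. It exists for large $n$ by (9). Since $\bar u_{T-1}>\delta$ and $m=O(n)$, Lemma 7 shows that $\bar u_T$ is bounded away from zero.

The variable $|E\cap U_T|$ has mean $d\bar u_T$ and variance at most $2d\bar u_T$. Since $A\subset E$,
$$|A\cap U_T|\le d\bar u_T\,\mathbf 1\{A\cap U_T\ne\emptyset\}+\big(|E\cap U_T|-d\bar u_T\big)_+ .$$
Take expectations and use Lemma 5:
$$m\Pr[A\cap U_T\ne\emptyset]\ge\frac{\sum_iu_i^T\lambda_i}{d\bar u_T}-m\sqrt{\frac2{d\bar u_T}}\ge(1-\gamma)m_{\rm cov}-o(n).$$

Lemma 6 bounds the probability of the complementary event. Adding the two bounds gives
$$m\ge(1-2\delta^{1/4})\,m_{\rm cap}+(1-\gamma)\,m_{\rm cov}-o(n).$$
For small $\delta$ and $\gamma$, this contradicts $m\le(1-\epsilon)(m_{\rm cap}+m_{\rm cov})$. Theorem 2 is proved. ∎

### C. Anonymous rules

Include the random order of each hyperedge in the tree observations. Then $q_t=1-u_i^t$ does not depend on $i$, and (9) and (13) still hold. With $\xi(q)=\sum_A\hat f(A)^2q^{|A|}$, we have
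$$\Delta\,\mathbb EF_1^2=(m/n)\,\xi'(q_t).$$

Suppose Theorem 3 is false. By (9), there is a sequence of trees with
$$\theta\to\tfrac12,\qquad m/n\le(1+o(1))/C,\qquad \sup_tq_t\to1.$$
Pass to a subsequence on which every coefficient of $\xi$ converges. The limiting series $\xi_\infty$ has nonnegative coefficients with sum at most one, and $\xi'\to\xi_\infty'$ on $[0,1)$.

Fix $q\in(0,1)$. In each tree far enough along the sequence, choose $t$ with $q_t\le q<q_{t+1}$. Since $\rho^2/C\to2\log2$, equation (13) gives
$$\limsup\Delta\,\mathbb E\mu^2\le2\log2\cdot\xi_\infty'(q).$$
Pass to a further subsequence on which $\Delta\,\mathbb E\mu^2\to s$.

The variable $X\operatorname{artanh}\mathbb E[X\mid S_i^{t+1}]$ is a Poisson sum of copies of $X\operatorname{artanh}\mu$. By (13), $|\mu|\le\rho/(1-\rho)\to0$. Conditioning on $X$ tilts the law of $\mu$ by $1+X\mu$, and $\mathbb E\mu=0$. So, given $X$, each summand has mean and second moment $(1+o(1))\mathbb E\mu^2$.

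The sum therefore converges in law to a Gaussian with mean and variance $s$. It follows that
$$q_{t+1}\to\varphi(s):=\mathbb E\tanh(s+\sqrt s\,N),$$
where $N$ is standard normal. The function $\varphi$ increases continuously from $0$ to $1$. Thus
$$\varphi^{-1}(q)\le2\log2\cdot\xi_\infty'(q)\qquad(0<q<1).\tag{14}$$

The I-MMSE identity [20] states that, for a uniform sign $X$, the derivative in $s$ of $I(X;\sqrt sX+N)$, measured in nats, is $(1-\varphi(s))/2$. Hence
$$\int_0^1\varphi^{-1}(q)\,dq=\int_0^\infty(1-\varphi(s))\,ds=2\log2 .$$
The right side of (14) has integral at most $2\log2$. So (14) is an equality, and $\varphi^{-1}$ is a power series with nonnegative coefficients.

On the other hand, $1-\varphi(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\,N)$. Taylor expansion at zero gives
$$\varphi(s)=s-s^2+\tfrac53s^3-\tfrac{13}3s^4+\tfrac{227}{15}s^5+O(s^6).$$
Inverting the expansion,
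$$\varphi^{-1}(q)=q+q^2+\tfrac13q^3+q^4-\tfrac95q^5+O(q^6).$$
The negative coefficient is a contradiction. This proves Theorem 3. ∎

## V. Conclusion

For random labels and polylogarithmic $d=\Omega(\log n)$, we determined the best sample complexity that local decoders can achieve on a uniformly random hypergraph, over all measurement functions. It is $m_{\rm cap}+m_{\rm cov}$, and one ordered function comes within any fixed factor $1+\epsilon$ of it in almost linear time. When $d=\omega(\log n)$, efficient recovery therefore reaches the Shannon limit.

Two questions remain. The sum lower bound is proved only for local decoders, and we do not know whether another polynomial-time algorithm can beat it when $d\asymp\log n$. We also do not know whether Theorem 3 extends to every $\theta\in(0,1/2)$.
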